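# On Lossless LMI Criteria of Polynomial Size for Interval Systems with a Fixed Number of Parameters or Channels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider linear systems that depend polynomially on $m$ constant parameters in a box. We prove that the usual LMI hierarchy for robust Hurwitz stability, with a polynomial Lyapunov matrix and sum-of-squares multipliers for the products of the box constraints, is exact at level $(2r)^{c^m}$. Here $r$ bounds the degrees of the minors of the system matrices and $c$ is an absolute constant. For fixed $m$, every affine family therefore has a necessary and sufficient LMI test of size polynomial in its order, whatever the rank of the uncertainty and however small the stability margin. For $n$-channel interval control systems without degree dropping, level $(2n)^{c^n}$ suffices on each Kharitonov testing face. The main tool is a degree bound for sum-of-squares identities. It also bounds the degrees in Hilbert's seventeenth problem by $d^{2^{O(m)}}$, for degree $d$ in $m$ variables.

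**Keywords:** Robust Stability, Multivariable Interval Systems, Linear Matrix Inequalities, Sums of Squares, Degree Bounds.

## 1 Introduction

Kharitonov's theorem [1] decides the stability of an interval polynomial from four of its members. The Box Theorem of Chapellat and Bhattacharyya [2] decides that of a scalar feedback loop from finitely many segments. A multivariable loop has the characteristic matrix

$$M(s)=B(s)A(s)+D(s)C(s)=M_\ell s^\ell+\cdots+M_0. \tag{1}$$

Here $A,C$ are fixed real $n\times n$ polynomial matrices, and the coefficients of the entries of $B,D$ vary independently in compact intervals. The family is stable if every $\det M(s)$ is Hurwitz.

**Assumption A:** $\det M_\ell\ne0$ throughout the family.

Kamal and Dahleh [3] reduced the stability of (1) to tests with $2n$ parameters. Wang, Wang, Yu and Liu [4] reduced it to tests with $n$ parameters. They pointed out that the available linear matrix inequality (LMI) conditions are only sufficient, and raised the problem of reducing their conservativeness.

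Hierarchies of LMIs based on polynomial Lyapunov matrices are exact in the limit [5, 6, 7]. The degree of the Lyapunov matrix can be bounded in advance [6, 8], but an LMI must also certify the Lyapunov inequality over the whole box. For one parameter, Zhang, Tsiotras and Iwasaki [9] obtained an exact LMI of polynomial size. For several parameters, the usual bounds on the certificate grow without limit as the margin tends to zero [10]. The effective Positivstellensatz of Lombardi, Perrucci and Roy [11] does not depend on the margin. Its bound, the best general one that we know of, is a tower of five exponentials, and it is not polynomial in the degree even for a fixed number of variables.

In this paper we prove a bound that is independent of the margin and polynomial for every fixed number of parameters. If the minors of the system matrices have degree at most $r$ in $m$ box parameters, level $(2r)^{c^m}$ is exact (Theorem 2). An affine family of order $N$ has $r\le N$, so no low-rank assumption is needed to obtain an LMI of polynomial size. For (1), the reduction in [4] gives $m=r=n$ (Theorem 3).

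The algebraic part of the proof is a quantitative form of Pfister's local–global principle. It uses Hermite's trace forms [12], the residue and transfer constructions of Milnor and Scharlau [13], and Thom's separation of roots by the signs of derivatives [12]. The inertia of a separating functional was used to bound degrees on curves by Blekherman, Smith and Velasco [14]. The new step is to measure errors by normalized signatures. The exponentially many products of derivatives then enter through an average, so their number does not affect the bound.

Section 2 develops this tool. Section 3 proves the degree bound and the stability criteria. Section 4 gives an example showing that the passage to testing faces cannot be omitted. Sections 5 and 6 contain discussions and conclusions.

## 2 Preliminaries

Fix integers $m\ge1$ and $\nu\ge0$. The variables are $x=(x_1,\dots,x_m)$ and a frequency variable $\omega$. All constants in $O(\cdot)$ are absolute.

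**Definition 2.1** $V_d$ is the space of real polynomials of total degree at most $d$ in $x$ and of degree at most $d\nu$ in $\omega$. Put $\mathbb K_l=\mathbb R(\omega,x_1,\dots,x_l)$ and $\mathbb K=\mathbb K_m$. A matrix over $\mathbb K$ has *height* at most $d$ if it equals $T_0/a$, where $a$ and all entries of $T_0$ belong to $V_d$.

The signature of a real quadratic form is its number of positive squares minus its number of negative squares. Restriction to a subspace changes it by at most the codimension.

**Definition 2.2** Fix an integer $e\ge1$ and an $\mathbb R$-linear functional $\Lambda:\mathbb K\to\mathbb R$. Let $G$ be a nonsingular symmetric matrix over $\mathbb K$, and write $|G|$ for its order. Define

$$\tau(G)=\frac{\text{signature of } q\mapsto\Lambda(q^TGq)\text{ on }V_e^{|G|}}{\dim V_e},\qquad \varepsilon=\frac{4(m+1)}e .$$

A statement holds for *generic* $\Lambda$ if it holds whenever the restriction of $\Lambda$ to a certain finite-dimensional space avoids a proper algebraic set.

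The function $\tau$ is additive on direct sums, changes sign with $G$, and is invariant under constant congruences.

**Lemma 1** If $T$ is nonsingular and has height at most $d$, then
$$|\tau(T^TGT)-\tau(G)|\le\varepsilon|G|d.$$

*Proof.* Since $|\tau(G)|\le|G|$, we may assume $d\le e$. From $\dim V_e=(e\nu+1)\binom{e+m}m$ we get
$$\dim V_{e-d}/\dim V_e\ge1-(m+1)d/e.$$
First suppose that the entries of $T$ lie in $V_d$. Then $T$ injects $V_{e-d}^{|G|}$ into $V_e^{|G|}$. The two real forms therefore have isometric restrictions of dimension $|G|\dim V_{e-d}$. This gives half the stated bound. For $T=T_0/a$, compare both $G$ and $T^TGT$ with $G/a^2$. ∎

**Definition 2.3** Let $p\in\mathbb K[y]$ be monic and squarefree of degree $h$. Let $\theta$ be the class of $y$ in $\mathbb K[y]/(p)$, and let $g$ be a unit of this algebra. We write $[g]_p$ for the matrix of the form $(u,v)\mapsto\operatorname{Tr}(guv)$ in the basis $1,\theta,\dots,\theta^{h-1}$.

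This matrix is nonsingular. By Hermite's theorem [12], at any real point where the coefficients of $p$ and $g$ are defined, its signature is the sum of $\operatorname{sgn}g$ over the distinct real roots of $p$.

**Lemma 2** In each of the following pairs, the first matrix is obtained from the second by a congruence:

(a) $[gu^2]_p$ and $[g]_p$, for a unit $u$;

(b) $[g]_p$ and $\bigoplus_j[g]_{\pi_j}$, for a factorization $p=\prod_j\pi_j$ into monic polynomials;

(c) $[p'(\theta)]_p$ and the $h\times h$ matrix $W$ with ones on the antidiagonal and zeros elsewhere.

The entries of the transforming matrix are real polynomials of degree $O(h)$ in the coefficients of $p$, $u$ and the $\pi_j$.

*Proof.* For (a), use multiplication by $u$. For (b), use reduction modulo the factors.

For (c), let $\chi(u)$ be the coefficient of $\theta^{h-1}$ in $u$. Euler's formula $\operatorname{Tr}u=\chi(p'u)$ gives $\operatorname{Tr}(p'uv)=\chi(p'u\cdot p'v)$. The matrix $(\chi(\theta^{i+j}))$ equals $W\psi(Z)$, where $Z$ is the nilpotent upper shift and
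$$\psi(z)=\sum_{j<h}\chi(\theta^{h-1+j})z^j=1+\cdots.$$
Let $U=\psi(Z)^{1/2}$, defined by the binomial series. Since $Z^TW=WZ$, we have $W\psi(Z)=U^TWU$. ∎

For $I\subset\{1,\dots,h-1\}$, write $I^c$ for its complement and $p_I=\prod_{j\in I}p^{(j)}$. The next lemma expresses Thom's lemma by a single identity. It is related to the generalized Taylor formulas in [11], which treat one sign pattern at a time.

**Lemma 3** There are positive rational numbers $\kappa_I$, depending only on $h$, with the following property. Any two distinct roots $\theta,\eta$ of a monic polynomial $p$ of degree $h$, over a field of characteristic zero, satisfy
$$\sum_I\kappa_I\,p_I(\theta)\,p_{I^c}(\eta)=0. \tag{2}$$

*Proof.* Put $q_j(u)=p^{(j)}(\theta+u(\eta-\theta))$, $a_j=q_j(0)$ and $b_j=q_j(1)$. With formal integration,
$$(b_j-a_j)q_j(u)=(\eta-\theta)\Big(a_j\int_u^1q_{j+1}+b_j\int_0^uq_{j+1}\Big).$$
Start from $q_h=h!$ and apply this for $j=h-1,\dots,1$. We obtain
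$$q_1(u)\prod_{j=1}^{h-1}(b_j-a_j)=(\eta-\theta)^{h-1}\sum_I\kappa_I(u)\,p_I(\theta)p_{I^c}(\eta).$$
Each $\kappa_I(u)\in\mathbb Q[u]$ is an iterated integral of $h!$, and is positive on $(0,1)$. Integrate from $0$ to $1$. The left side vanishes because $p(\theta)=p(\eta)$. ∎

We now show that $\tau$ nearly respects every linear relation among sign functions. The error does not depend on the number of terms.

**Lemma 4** There is an absolute constant $c_1$ with the following property. Let $0\le l\le m$ and $d\ge2$. Let $f_\alpha\in V_d\cap\mathbb K_l$ be finitely many nonzero polynomials, and let $\gamma_\alpha\in\mathbb R$ satisfy
$$\sum_\alpha\gamma_\alpha\operatorname{sgn}f_\alpha=0 \tag{3}$$
outside a proper algebraic set. Then, for each $G$ and for generic $\Lambda$,
$$\Big|\sum_\alpha\gamma_\alpha\tau(f_\alpha G)\Big|\le\varepsilon\,|G|\,d^{\,c_1^l}\sum_\alpha|\gamma_\alpha|. \tag{4}$$

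*Proof.* We use induction on $l$. The matrix $G$ may involve all the variables.

*The case $l=0$.* Let $X$ be the space of vectors of $|G|$ polynomials of degree at most $e$ in $x$ and at most $(e+d)\nu$ in $\omega$. Put $\beta(q,q')=\Lambda(q^TGq')$.

For generic $\Lambda$, the form $\beta$ is nondegenerate on $X$, and so is $\beta(q,(\omega-\xi)q')$ for every real root $\xi$ of every $f_\alpha$. Indeed, all these determinants are nonzero when $\Lambda$ is a sum of evaluations at $\dim X/|G|$ points in general position.

Define $Z:X\to X$ by $\beta(q,Zq')=\beta(q,\omega q')$. It is self-adjoint for $\beta$, and no $f_\alpha$ vanishes at a real eigenvalue of $Z$. Decompose $X$ orthogonally into real generalized eigenspaces.

On the space $X_\xi$ of a real eigenvalue $\xi$, the operator $f_\alpha(Z)$ is $\operatorname{sgn}f_\alpha(\xi)$ times the square of an invertible real polynomial in $Z$. On the space of a nonreal pair, $\beta(q,f_\alpha(Z)q)$ is the real part of a complex quadratic form, so its signature is zero. Hence
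$$\operatorname{sig}\beta(\cdot,f_\alpha(Z)\cdot)=\sum_{\xi\text{ real}}\operatorname{sgn}f_\alpha(\xi)\operatorname{sig}(\beta|_{X_\xi}).$$
By continuity, (3) holds at each such $\xi$. The sum of these signatures with weights $\gamma_\alpha$ is therefore zero.

On $V_e^{|G|}$, the operator $f_\alpha(Z)$ is multiplication by $f_\alpha(\omega)$. This subspace has codimension at most $|G|(d/e)\dim V_e$ in $X$. This proves (4) for $l=0$.

*The induction step.* Put $t=x_l$. Remove square polynomial factors from $f_\alpha$, and write what remains as $a_\alpha Q_\alpha(t)$. Here $a_\alpha\in V_d\cap\mathbb K_{l-1}$, and $Q_\alpha$ is monic and squarefree over $\mathbb K_{l-1}$. Below, $p$ runs over monic irreducible factors over this field.

By Gauss's lemma, $a_\alpha p(t)\in V_d$ for every $p\mid Q_\alpha$. Consider any matrix whose entries are real polynomials of degree $d^{O(1)}$ in $t$ and in the coefficients of $Q_\alpha$ and its factors. It has height $d^{O(1)}$, whatever its order, because a power of $a_\alpha$ is a common denominator. This applies to the congruences in Steps 1 and 2. We write $\approx$ for equality up to $\varepsilon|G|d^{O(1)}$.

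*Step 1: pass to the roots.* Apply Lemma 2(b) and (c) to $(y-t)Q_\alpha(y)$. They show that
$$(Q_\alpha(t))\oplus\bigoplus_{p\mid Q_\alpha}[(\theta-t)Q_\alpha'(\theta)]_p$$
is congruent to an antidiagonal matrix of ones. Its signature is $\delta_\alpha=1$ if $\deg Q_\alpha$ is even, and $\delta_\alpha=0$ otherwise. Put $g_\alpha=a_\alpha Q_\alpha'$, tensor with $a_\alpha G$, and use Lemma 1:
$$\tau(f_\alpha G)\approx\delta_\alpha\tau(a_\alpha G)+\sum_{p\mid Q_\alpha}\tau\big(G\otimes[(t-\theta)g_\alpha]_p\big). \tag{5}$$

Fix $(\omega,x_1,\dots,x_{l-1})$ outside a proper algebraic set, so that the roots of the different $p$ are simple and distinct. The limits of (3) as $t\to\pm\infty$, and its jump at a real root $\xi$ of $p$, give
$$\sum_\alpha\gamma_\alpha\delta_\alpha\operatorname{sgn}a_\alpha=0,\qquad \sum_{\alpha:\,p\mid Q_\alpha}\gamma_\alpha\operatorname{sgn}g_\alpha(\xi)=0. \tag{6}$$

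*Step 2: separate $t$ from $g_\alpha$.* Fix $p\mid Q_\alpha$ of degree $h$. Let $\mathbb E_I$ denote the average over $I\subset\{1,\dots,h-1\}$. Since $p$ is irreducible over $\mathbb K_{l-1}$, every $p_I$ is a unit modulo $p$. Put
$$G_{p,I}=G\otimes[(t-\theta)p_I]_p.$$
This matrix does not depend on $\alpha$. We claim that
$$\tau\big(G\otimes[(t-\theta)g_\alpha]_p\big)\approx\mathbb E_I\,\tau\big(G_{p,I}\otimes[p_Ig_\alpha]_p\big). \tag{7}$$

For $h=1$ the two sides are equal, so let $h\ge2$. The product $[(t-\theta)p_I]_p\otimes[p_Ig_\alpha]_p$ is the trace form of $\mathbb K[\theta,\eta]/(p(\theta),p(\eta))$ with weight
$$w\,p_I(\theta)p_I(\eta),\qquad w=(t-\theta)g_\alpha(\eta).$$
This algebra splits into the diagonal part $\eta=\theta$ and the part
$$\mathbb L=\mathbb K[\theta,\eta]\Big/\Big(p(\theta),\ \frac{p(\eta)-p(\theta)}{\eta-\theta}\Big).$$
We use monomial bases throughout. The diagonal part contributes $[(t-\theta)g_\alpha p_I^2]_p$, which gives the left side of (7) by Lemma 2(a). Let $R_I$ be the contribution of $\mathbb L$. It remains to show that $\mathbb E_I\tau(G\otimes R_I)\approx0$.

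The algebra $\mathbb L$ is a product of fields in which $\theta\ne\eta$, so (2) holds in it. Adjoin commuting elements $y_j$ with $y_j^2=p^{(j)}(\theta)p^{(j)}(\eta)$. The resulting algebra $\mathbb M$ has the $\mathbb L$-basis $y_I=\prod_{j\in I}y_j$.

Choose pairwise anticommuting real symmetric matrices $\Gamma_I$, for $I\ne\emptyset$, whose squares are the identity. Such matrices of some order $K$ are obtained as tensor products of $2\times2$ reflections and identities. On $\mathbb M^K$ define
$$\langle z,z'\rangle=\operatorname{Tr}_{\mathbb L/\mathbb K}\big(w\cdot\text{coefficient of }y_\emptyset\text{ in }z^Tz'\big).$$
The matrix $R$ of this form is the direct sum of $K$ copies of $\bigoplus_IR_I$. Set
$$T=\sum_{I\ne\emptyset}\sqrt{\kappa_I}\;p_{I^c}(\eta)\,y_I\,\Gamma_I,\qquad b=\prod_{j=1}^{h-1}p^{(j)}(\eta).$$
The matrix $T$ is symmetric over $\mathbb M$. By anticommutation and (2),
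$$T^2=b\sum_{I\ne\emptyset}\kappa_I\,p_I(\theta)p_{I^c}(\eta)=-\kappa_\emptyset b^2.$$
Thus $\langle Tz,Tz'\rangle=-\kappa_\emptyset\langle bz,bz'\rangle$.

As $\mathbb K$-linear maps, $T$ and $b$ are invertible and have height $d^{O(1)}$. Lemma 1 now compares $\tau(G\otimes R)$ with its own negative, and gives
$$|\tau(G\otimes R)|\le\varepsilon|G|\,K2^{h-1}h^2\,d^{O(1)}.$$
Division by $K2^{h-1}$ proves (7).

*Step 3: apply the induction hypothesis.* The matrix $[p_Ig_\alpha]_p$ is defined over $\mathbb K_{l-1}$. Its order is at most $d$ and its height is $d^{O(1)}$.

Multiply it by the square of a denominator. Then make its leading principal minors $\Delta_j$ nonzero by a constant congruence. Jacobi's congruence, whose entries are minors, turns it into $\operatorname{diag}(\Delta_{j-1}\Delta_j)$, with $\Delta_0=1$. The diagonal entries lie in $V_{d^C}$ for an absolute integer $C$. By Lemma 1 we may use this diagonal matrix in (7).

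For fixed $p$ and $I$, Hermite's theorem and (6) give
$$\sum_{\alpha:\,p\mid Q_\alpha}\gamma_\alpha\operatorname{sig}[p_Ig_\alpha]_p=0$$
outside a proper algebraic set. So the diagonal entries, each with its weight $\gamma_\alpha$, satisfy a relation of the form (3) over $\mathbb K_{l-1}$.

Apply the induction hypothesis to this relation with the matrix $G_{p,I}$, of order $|G|\deg p$. Apply it also to the first relation in (6), with $G$. Now $\sum_{p\mid Q_\alpha}(\deg p)^2\le d^2$. After enlarging $C$, equations (5) and (7) therefore bound the left side of (4) by
$$\varepsilon|G|\Big(d^C+(d^2+1)\,d^{\,Cc_1^{l-1}}\Big)\sum_\alpha|\gamma_\alpha|.$$
Only finitely many genericity conditions were used. Taking $c_1=C+3$ completes the proof. ∎

## 3 Robust Stability Criterion

We first derive the degree bound.

**Theorem 1** There is an absolute integer $c_2$ with the following property. Let $g_0,\dots,g_s$ be nonzero real polynomials in $(\omega,x)$ that are nowhere all positive. Suppose that all products $g_J=\prod_{j\in J}g_j$ lie in $V_d$, where $d\ge2$. Then there is a finite identity
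$$\sum_i g_{J_i}q_i^2=0,\qquad q_i\in V_e,\quad e=d^{\,c_2^m}, \tag{8}$$
in which the $q_i$ are not all zero.

*Proof.* Suppose not. Then the convex hull of the compact set
$$\{g_Jq^2:\ J\subset\{0,\dots,s\},\ q\in V_e,\ \|q\|=1\}$$
does not contain zero. Choose $\Lambda$ strictly positive on this set. The condition is open, so $\Lambda$ may be taken generic. Then $\tau(g_J)=1$ for every $J$.

On the other hand, $\sum_J\operatorname{sgn}g_J=\prod_j(1+\operatorname{sgn}g_j)=0$ wherever no $g_j$ vanishes. Lemma 4 with $G=(1)$ gives $1\le4(m+1)d^{c_1^m}/e$. This is false for a large enough $c_2$. ∎

**Remark 1** Let $f\ge0$ have degree $d\ge2$ in $m$ variables. Take $\nu=0$ and the single polynomial $g_0=-f$. Then (8) reads $\sigma f=\sigma'$, where $\sigma\neq0$ and $\sigma'$ are sums of squares of polynomials of degree at most $d^{c_2^m}$. This is the bound for Hilbert's seventeenth problem stated in the abstract.

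Identity (8) gives no information at a common zero of the $q_i$, whereas a stability test must cover every point. Differentiation overcomes this without raising the degree. For $J\subset\{1,\dots,m\}$ put $w_J=\prod_{j\in J}(1-x_j^2)$.

**Lemma 5** Let $L\ge m$ and $e=(4L)^{c_2^m}$. Let $f_\alpha\in V_L\otimes\mathbb C$ be finitely many polynomials. Suppose that $f=\sum|f_\alpha|^2$ has a positive lower bound on $\mathbb R\times[-\rho,\rho]^m$ for some $\rho>1$. Let $\lambda$ be a real linear functional on $V_{6e}$, extended complex-linearly, such that
$$\lambda(w_Jq^2)\ge0\quad(q\in V_{2e}),\qquad \lambda(\varphi f_\alpha)=0\quad(\varphi\in V_{3e})$$
for all $J$ and $\alpha$. Then $\lambda(1)=0$.

*Proof.* Choose $\delta>0$ below the lower bound of $f$. Apply Theorem 1 with $d=4L$ to $g_0=\delta-f$ and $g_j=\rho^2-x_j^2$.

Modulo $f$, each $g_J$ is a positive constant plus a nonnegative combination of the $w_{J'}$. Hence there is $\delta'>0$ such that
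$$\lambda(g_Jq^2)\ge\delta'\lambda(q^2)\qquad(q\in V_e). \tag{9}$$

Suppose $\lambda(1)>0$. Choose a directional derivative $\partial$ such that some $\partial^jq_i$ is a nonzero constant. Let $j\ge0$ be the least integer for which $\lambda((\partial^jq_i)^2)>0$ for some $i$.

Apply $\partial^{2j}$ to (8). Every term other than $\binom{2j}jg_{J_i}(\partial^jq_i)^2$ is the product of some $\partial^{j'}q_i$, with $j'<j$, and an element of $V_{2e}$. By the Cauchy–Schwarz inequality, $\lambda$ vanishes on these terms. Therefore $\sum_i\lambda(g_{J_i}(\partial^jq_i)^2)=0$, which contradicts (9). ∎

Now consider the system
$$E(x)\dot z=F(x)z,\qquad x\in[-1,1]^m, \tag{10}$$
where $E,F$ are real $N\times N$ polynomial matrices and $x$ is constant in time. It is *robustly stable* if $E$ is invertible and $S=E^{-1}F$ is Hurwitz throughout the box.

The *LMI of level $k$* asks for a symmetric polynomial matrix $P$ of degree at most $2k$, and for matrices $\Sigma_J$, such that
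$$P(0)\succ0,\qquad -(E^TPF+F^TPE)=I+\sum_Jw_J\Sigma_J. \tag{11}$$
Each $\Sigma_J$ must be a sum of terms $X^TX$ with $\deg X\le k$. In Gram form, (11) has $2^m$ semidefinite blocks of order $N\binom{m+k}m$ and one block of order $N$.

**Theorem 2** There is an absolute integer $c$ with the following property. Suppose that all minors of $[E\ \ F]$, of every order, have degree at most $r$, where $r\ge1$. Then (10) is robustly stable if and only if the LMI of level
$$k=(2r)^{c^m}$$
is feasible.

*Proof.* (Sufficiency) By (11), $E^TPF+F^TPE\preceq-I$ on the box. Hence $E$ is invertible and $S$ has no imaginary eigenvalue there. By Lyapunov's theorem $S(0)$ is Hurwitz. Since the box is connected, $S$ is Hurwitz throughout.

(Necessity) Robust stability persists on $[-\rho,\rho]^m$ for some $\rho>1$. Put
$$L=\binom{m+r}m,\qquad e=(4L)^{c_2^m},\qquad p(t,x)=\det(tE-F)=\sum_{j=0}^Na_j(x)t^{N-j}.$$
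Thus $a_0=\det E$. By multilinearity of determinants, $p$, $\operatorname{adj}E$ and $\operatorname{adj}(tE-F)E$ have degree at most $r$ in $x$. Let $\mathcal A=\mathbb R(x)[S]$, a commutative algebra of rational matrices.

Take $k_0$ to be a large absolute multiple of $Ler$. Every polynomial matrix to which we apply (12) below has degree $O(Ler)$, so these applications are within level $k_0$.

*Step 1: the dual problem.* Let $\mathcal C_{k}$ be the cone of matrices
$$E^TPF+F^TPE+\sum_Jw_J\Sigma_J$$
of level $k$, with no sign condition on $P$. Let $\mathcal L$ be a linear functional that is nonnegative on $\mathcal C_{k_0}$. We shall prove that $\mathcal L(I)=0$.

Extend $\mathcal L$ by zero to skew-symmetric matrices, and then complex-linearly. For polynomial matrices $X,Y$ we have
$$\mathcal L(w_JX^*X)\ge0,\qquad \mathcal L\big(a_0^2\,(X^*YS+(XS)^*Y)\big)=0. \tag{12}$$
The second relation comes from $P=(X\operatorname{adj}E)^*(Y\operatorname{adj}E)$.

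Call $X$ *null* if $\mathcal L(X^*X)=0$. We use four facts.

(i) If $X$ is null, then $\mathcal L(Y^*X)=0$ by Cauchy–Schwarz. So sums and left polynomial multiples of null matrices are null.

(ii) If $a_0X$ is null, then $X$ is null. To see this, apply Lemma 5 with $\nu=0$, the single polynomial $a_0$, and $\lambda(\varphi)=\mathcal L(\varphi X^*X)$.

(iii) If $X$ is null and $SX$ is polynomial, then $SX$ is null. This follows from (i) and (ii), because $a_0S$ is polynomial.

(iv) Let $b\in\mathcal A$, and suppose that $S^jb$ is polynomial of degree $O(Ler)$ for $0\le j\le3e\nu$. Suppose that the polynomials $f_\alpha(\mathrm i\omega,x)$ satisfy the hypotheses of Lemma 5. If every $f_\alpha(S,x)b$ is null, then $b$ is null.

To prove (iv), put $\Omega=-\mathrm iS$. For a monomial $u(x)$ and $0\le j,j'\le3e\nu$, define
$$\lambda(u\,\omega^{j+j'})=\mathcal L\big(u\,a_0^2\,(\Omega^jb)^*\Omega^{j'}b\big).$$
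By (12) the right side depends only on $j+j'$. It is real, since conjugation exchanges $j$ and $j'$. Thus
$$\lambda(\bar\varphi\psi)=\mathcal L\big(a_0^2\,(\varphi(\Omega,x)b)^*\,\psi(\Omega,x)b\big)\qquad(\varphi,\psi\in V_{3e}\otimes\mathbb C).$$
Lemma 5 applies and gives $\lambda(1)=0$. So $a_0b$ is null, and (ii) finishes the argument.

*Step 2: chains of low degree.* High powers of $S$ have high degree. We need matrices $b$ for which many $S^jb$ have low degree. Put
$$H_j=a_0S^j+a_1S^{j-1}+\cdots+a_jI.$$
Then $H_{j+1}=SH_j+a_{j+1}I$ and $H_N=0$. The matrices $H_0,\dots,H_{N-1}$ are the coefficients of $\operatorname{adj}(tE-F)E$, so they are polynomial of degree at most $r$.

Let $u_1,\dots,u_L$ be the monomials in $x$ of degree at most $r$. Let $\mathcal H\subset\mathcal A$ be the real span of the $u_iI$ and the $H_j$. Since $SH_j\in\mathcal H$, we have $\dim((\mathcal H+S\mathcal H)/\mathcal H)\le L$.

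Apply Kronecker's canonical form [15] to the two maps from $\mathcal H$ to $\mathcal H+S\mathcal H$ given by inclusion and by $S$. The first map is injective, so the canonical form gives
$$\mathcal H=\mathcal J_0\oplus\mathcal J_1\oplus\cdots\oplus\mathcal J_q,\qquad q\le L,$$
with the following properties:

- $S\mathcal J_0\subset\mathcal J_0$.
- For $l\ge1$, the space $\mathcal J_l$ has a basis $z_l,Sz_l,\dots,S^{\mu_l}z_l$.
- The elements $S^{\mu_l+1}z_l$ are linearly independent modulo $\mathcal H$.

Order the chains so that $\mu_1\ge\cdots\ge\mu_q\ge0$.

*Step 3: relations no longer than the chains.* Fix $1\le j\le q$, and expand
$$u_iI=Y_i+\sum_{l\ge j}\Theta_{il}(S)z_l,\qquad Y_i\in\mathcal J_0+\cdots+\mathcal J_{j-1},\quad\deg\Theta_{il}\le\mu_l. \tag{13}$$
Let $u(x)$ be the column of the $u_i(x)$. We claim that $[\,u(x)\ \ \Theta(t)\,]$ has independent columns whenever $p(t,x)\ne0$.

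Suppose $\beta u(x)=\Theta(t)v$. Define a complex-valued linear functional $\phi$ on $\mathcal H$ by $\phi(S^iz_l)=t^iv_l$ for $l\ge j$, and by zero on the other summands. Then $\phi(u_iI)=\beta u_i(x)$. Also $\phi(SH)=t\phi(H)$ whenever $H$ and $SH$ both lie in $\mathcal H$. The recursion for the $H_i$ gives
$$\phi(H_i)=\beta\,(a_0(x)t^i+\cdots+a_i(x)).$$
At $i=N$ this says $\beta p(t,x)=0$. Hence $\beta=0$, then $\phi=0$, and finally $v=0$.

The claim also holds at $t=\infty$ when $a_0(x)\ne0$, with column $l$ of $\Theta$ replaced by its coefficient of $t^{\mu_l}$. In this case let $\phi$ take the value $v_l$ at $S^{\mu_l}z_l$ for $l\ge j$, and zero at all other basis vectors. It vanishes on each $H_i$, because $SH_i\in\mathcal H$. So $\beta a_0(x)=\phi(H_0)=0$, and we conclude as before.

Let $f_\alpha(t,x)$ be the maximal minors of $[\,u\ \ \Theta\,]$. They have degree at most $r$ in $x$ and at most $L\mu_j$ in $t$. By the claim and compactness, the $f_\alpha(\mathrm i\omega,x)$ satisfy the hypotheses of Lemma 5 with $\nu=\mu_j$.

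Expansion along the first column gives $f_\alpha=\sum_i\chi_i(t)u_i(x)$, where $\deg\chi_i\le L\mu_j$ and $\sum_i\chi_i\Theta_{il}=0$. By (13),
$$f_\alpha(S,x)=\sum_i\chi_i(S)Y_i. \tag{14}$$

*Step 4: descent through the chains.* Every element of $\mathcal J_0$ is null. This is (iv) with $\nu=N$ and the single relation $p(S,x)=0$.

Suppose that $I$ is not null. Starting from $X_0=I$, we construct non-null polynomial matrices $X_j\in\mathcal A$ of degree at most $3erj$ such that all elements of $X_j\mathcal J_l$ are null for $l\le j$.

Given $X_{j-1}$, put $b=X_{j-1}z_j^{3e}$. For $i\le3e\mu_j$, the matrix $S^iz_j^{3e}$ is a product of $3e$ elements of $\mathcal J_j$. It is therefore polynomial of degree at most $3er$. By (14) and (i),
$$f_\alpha(S,x)b=\sum_i\big(\chi_i(S)z_j^{3e}\big)\,(X_{j-1}Y_i)$$
is null. By (iv), $b$ is null. By (iii), so are all $S^ib$ with $i\le3e\mu_j$. These matrices span $X_{j-1}\mathcal J_j^{3e}$.

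Choose $X_j$ to be a non-null product of $X_{j-1}$ with as many elements of $\mathcal J_j$ as possible. There are fewer than $3e$ factors. Maximality, commutativity and (i) give the required properties.

At the end, all elements of $X_q\mathcal H$ are null. But $I\in\mathcal H$, so $X_q$ is null. This contradiction proves $\mathcal L(I)=0$. By separation, $-I$ lies in the closure of $\mathcal C_{k_0}$.

*Step 5: removal of the closure.* The elements of $\mathcal C_{k_0}$ have degree at most $k_1=2(k_0+m+r)$. For a monomial $u$ of degree at most $k_1$,
$$2(1\pm u)=(1\pm u)^2+(1-u^2).$$
The term $1-u^2$ telescopes into squared monomials multiplied by the $1-x_j^2$. For a constant symmetric matrix $H$ with $\|H\|\le1$, it follows that
$$I+uH=\tfrac12(1+u)(I+H)+\tfrac12(1-u)(I-H)\in\mathcal C_{k_1}.$$
So $\frac12I-X\in\mathcal C_{k_1}$ for every sufficiently small symmetric $X$ of degree at most $k_1$.

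Choose such an $X$ with $-I+X\in\mathcal C_{k_0}$. Adding and scaling gives $-I\in\mathcal C_{k_1}$, which is the identity in (11). Since $S(0)$ is Hurwitz, this identity forces $P(0)\succ0$. Finally $L\le(2r)^m$, so $k_1\le(2r)^{c^m}$ for an absolute $c$. ∎

**Corollary 1** Fix $m$. Robust stability of $\dot z=F(x)z$ on $[-1,1]^m$, where $F$ is any real $N\times N$ polynomial matrix of degree at most $\delta\ge1$, is equivalent to an LMI (11) of size polynomial in $N$ and $\delta$.

*Proof.* Take $r=N\delta$ in Theorem 2. ∎

We return to the interval system (1). A *testing face* is obtained by letting one entry in each row of $[B\ \ D]$ run over one of its four Kharitonov edges, and fixing every other entry at a Kharitonov polynomial. There are at most $(2n)^n4^{2n^2}$ such faces. We need only the following form of the reduction in [4].

**Proposition 1** [4] Under Assumption A, the family (1) is stable if and only if all its testing faces are stable.

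Indeed, when all rows but one are fixed, $\det M$ is a combination of the $2n$ interval polynomials in that row, with fixed polynomial coefficients. Its degree is constant. The Box Theorem [2] can therefore be applied to one row after another.

Parametrize a face by $x\in[-1,1]^n$. Let $E=\operatorname{diag}(I,\dots,I,M_\ell)$, and let $F$ be the block companion matrix with last block row $-M_0,\dots,-M_{\ell-1}$. Then $\det(sE-F)=\det M(s)$.

**Theorem 3** Under Assumption A, the family (1) is stable if and only if (11) is feasible at level $(2n)^{c^n}$ on every testing face. For fixed $n$, the total order of the semidefinite blocks is linear in $\ell$.

*Proof.* Only $n$ rows of $[E\ \ F]$ depend on $x$, and they are affine. So every minor has degree at most $n$. Apply Theorem 2 with $m=r=n$, and then Proposition 1. ∎

**Remark 2** The level is fixed before the controller, the plant degree or the intervals are known. Infeasibility at that level proves that some plant in the family is not stabilized.

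## 4 Illustrative Example

One might hope to apply (11) to the whole coefficient box at a level depending only on $n$. This fails for every $n\ge3$, even without a controller.

**Proposition 2** Let $n\ge3$ and $h\ge2$. There is a stable monic $n\times n$ interval polynomial matrix of degree $2h$, with $nh$ uncertain coefficients, whose companion matrix $F$ has the following property. Every symmetric polynomial matrix $P$ with $F^TP+PF\prec0$ on the box has degree at least $(n-2)(h-1)$.

*Proof.* Let $M(s,x)$ have diagonal entries $a_i(s^2)$ and entries $-b_i(s^2)$ in positions $(i,i+1)$, with indices modulo $n$. All other entries are zero. The $a_i$ are monic of degree $h$, and $x$ lists their lower coefficients. The $b_i$ are fixed pairwise coprime polynomials of degree $h-1$ with positive roots. The determinant is $\prod_i a_i(s^2)-\prod_i b_i(s^2)$.

Choose a nominal point $x^0$ at which the $a_i$ have $nh$ distinct negative roots, and take the $b_i$ small. Near $x^0$ the determinant then has simple nonzero imaginary roots.

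Add the fixed term $\eta\,\partial_sM(s,x^0)$. At $x^0$ and $\eta=0$, each root has derivative $-1$ with respect to $\eta$. Hence there is a box around $x^0$ on which the perturbed family is stable for all small $\eta>0$.

Suppose that each of these families has a Lyapunov matrix of degree at most $\delta=(n-2)(h-1)-1$. Normalize the coefficients and let $\eta\to0$ along a subsequence. We obtain $P\ne0$ with $F^TP+PF\preceq0$ for the unperturbed family. This semidefinite form vanishes on a basis of eigenvectors of $F$. So $F^TP+PF=0$ on the box, and hence as a polynomial identity.

Fix a point $x$ of the box, a root $s_0$, and a vector $v\ne0$ with $M(s_0,x)v=0$. No $b_i(s_0^2)$ vanishes, so all $v_i$ are nonzero. We can therefore write
$$a_i(y)=b_i(y)v_{i+1}/v_i+(y-s_0^2)q_i(y).$$
Replacing $s_0^2$ by $s^2$ defines a curve $x(s)$, affine in $s^2$, along which $M(s,x(s))v=0$.

Put $z(s)=(v,sv,\dots,s^{2h-1}v)$. The identity for $P$ gives $F^TPz=-sPz$ along the curve. By the companion structure, the last block $w(s)$ of $Pz$ satisfies $w^TM(-s,x(s))=0$, and $w=0$ implies $Pz=0$.

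The equations for $w$ say that $w_i(s)b_i(s^2)v_{i+1}$ does not depend on $i$. Thus $w_i$ is divisible by $\prod_{j\ne i}b_j(s^2)$. However,
$$\deg w_i\le2\delta+2h-1<2(n-1)(h-1).$$
Hence $w=0$, and $P(x)z(s_0)=0$. These vectors $z(s_0)$ form a basis, so $P=0$ on the box. This is a contradiction. ∎

Thus the level needed on the whole box grows with the plant degree. By Theorem 3, the level needed on the testing faces does not.

## 5 Discussions

The exponent $c^m$ is large, and we do not propose the stated level for numerical use. A lower level may of course succeed for a given system. Our results bound the size of the LMI. They do not bound the numerical size of its solutions, and they do not conflict with the NP-hardness of the problem when the number of parameters grows [16].

The proof uses constant parameters and all products of the box constraints. It gives no corresponding bound for the hierarchy that uses only the individual constraints.

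The double exponential arises in Lemma 4, where eliminating one variable replaces $d$ by a fixed power of $d$. This is also why the reduction to $n$ parameters in [4] has such a large effect on the bound. We do not know whether a singly exponential level suffices. Proposition 2 gives only a linear lower bound.

## 6 Conclusions

For any fixed number of constant parameters in a box, robust stability of a polynomially parametrized linear system is equivalent to a Lyapunov LMI of polynomial size. For multivariable interval systems satisfying Assumption A, the LMI criterion on the testing faces is lossless at a level that is at most doubly exponential in the number of channels. Both results follow from a sum-of-squares degree bound that is polynomial for every fixed number of variables.
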